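# Approximating the Least Core Value in One Run of the Ellipsoid Method

Claude

*Autonomous unpublished manuscript*

**Extended Abstract, with Proofs**

Suppose that several agents pay jointly for a resource that becomes congested, such as a machine that processes all of their jobs. However the bill is divided, some coalition may do better on its own. The *least core value* is the smallest exit fee that, together with a suitable division of the bill, keeps everyone in.

Schulz and Uhan [1] studied this quantity for cooperative games with supermodular costs. They state several theorems, and we take the main one to be their strongest general approximation result: *if a maximally violated constraint can be approximated within a factor ρ at every cost allocation, then so can the least core value.* They obtain it from the ellipsoid method and binary search (see also the journal version [3]).

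In this note, we prove that theorem, with exactly the same factor, from a single run of the textbook ellipsoid algorithm for finding a point in a polytope. The proof needs no binary search, no approximate version of the ellipsoid method, and no rounding of the answer. For completeness, we also prove the other theorems of [1], in their original order. Those proofs use standard ideas, for which we claim no novelty, and the proof of the Main Theorem is independent of them.

Write $x(S)=\sum_{i\in S}x_i$. A function $r:2^N\to\mathbb R$ is *supermodular* if, for each $i$, the marginal value $r(S\cup\{i\})-r(S)$ is nondecreasing in $S\subseteq N\setminus\{i\}$. Let $r$ be supermodular with $r(\emptyset)=0$. Order a set $S\subseteq N$, and let $B_j$ be the set of elements before $j$. The *greedy vector* of Edmonds [4] is $y_j=r(B_j\cup\{j\})-r(B_j)$. It satisfies

$$y(A)\ \ge\ \sum_{j\in A}\Big(r\big((A\cap B_j)\cup\{j\}\big)-r(A\cap B_j)\Big)\ =\ r(A)\qquad\forall A\subseteq S,\tag{1}$$

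with equality when $A$ is an initial segment. Combined with the level-set decomposition behind the Lovász extension [5], this explains why supermodular costs arise in optimization.

**Theorem** ([1, 2]). *If $r$ is supermodular on a finite set $N$, $r(\emptyset)=0$ and $d\ge0$, then*

$$v(S)=\min\Big\{\sum_{j\in S}d_jx_j:\ x(A)\ge r(A)\ \ \forall A\subseteq S\Big\}$$

*is supermodular.*

*Proof.* Let $L_t=\{j\in N:d_j>t\}$. Every feasible $x$ satisfies

$$\sum_{j\in S}d_jx_j=\int_0^\infty x(S\cap L_t)\,dt\ \ge\ \int_0^\infty r(S\cap L_t)\,dt .$$

By (1), the greedy vector for an order of nonincreasing $d_j$ is feasible and attains equality. So $v(S)$ equals the last integral, whose integrand is supermodular in $S$ for each $t$. ∎

From now on, $(N,v)$ is a *supermodular cost cooperative game*: $N=\{1,\dots,n\}$ with $n\ge2$, and $v$ is supermodular with $v(\emptyset)=0$. A *cost allocation* is a vector $x$ with $x(N)=v(N)$. The least core value is

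$$z^*=\min\{z:\ x(N)=v(N),\ \ x(S)\le v(S)+z\ \ \forall S\subseteq N,\ S\ne\emptyset,N\},\tag{LC}$$

and the *least core* is the set of $x$ for which $(x,z^*)$ is feasible. Adding the constraints for a coalition and its complement shows that (LC) is bounded, and that

$$2z^*\ \ge\ v(N)-v(S)-v(N\setminus S)\ \ge\ 0\qquad\forall S\neq\emptyset,N.\tag{2}$$

For a cost allocation $x$, the *$x$-maximally violated constraint* ($x$-MVC) problem asks for a coalition attaining

$$e(x)=\max_{S\ne\emptyset,N}\{x(S)-v(S)\}.$$

Thus $(x,z)$ is feasible in (LC) exactly when $z\ge e(x)$. In particular, $e(x)\ge z^*$. We use the usual model of computation.¹

For the complexity results, it suffices to look at *pairwise games*, of the kind studied by Deng and Papadimitriou [6]:

$$v(S)=\sum_{i\in S}a_i+\sum_{\{i,j\}\subseteq S}c_{ij},\qquad c_{ij}=c_{ji}\ge0,$$

where the second sum is over pairs of distinct agents. These costs are supermodular. Let $\operatorname{cut}(S)=\sum_{i\in S,\,j\notin S}c_{ij}$. By (2), the cost allocation $x_i=a_i+\frac12\sum_{j\ne i}c_{ij}$ satisfies

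$$x(S)-v(S)=\tfrac12\operatorname{cut}(S)=\tfrac12\big(v(N)-v(S)-v(N\setminus S)\big)\le z^*.\tag{3}$$

Hence it lies in the least core, and $z^*=\frac12\max_S\operatorname{cut}(S)$.

**Theorem** ([1, 2]). *The least core value of supermodular cost cooperative games is NP-hard to compute, and even to approximate within any fixed factor $\rho<17/16=1.0625$.*

*Proof.* Håstad [7] showed that approximating the maximum cut value of a graph with nonnegative edge weights within such a factor is NP-hard. Take $a=0$ and let $c$ be the edge weights. ∎

We turn to approximation. The first method of Schulz and Uhan fixes the cost allocation $\bar x$, the average of the greedy vectors of $v$ for the orders $1,\dots,n$ and $n,\dots,1$.

**Theorem** ([1, 3]). *In every supermodular cost cooperative game, $e(\bar x)\le2z^*$. A ρ-approximation algorithm for the $\bar x$-MVC problem yields a $2\rho$-approximation algorithm for the least core value.*

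*Proof.* By (1), $\bar x(N)=v(N)$ and $\bar x(N\setminus S)\ge v(N\setminus S)$. So (2) gives

$$\bar x(S)-v(S)\ \le\ v(N)-v(N\setminus S)-v(S)\ \le\ 2z^*.$$

If the algorithm finds a coalition of value $\ell$, then $\ell\le e(\bar x)\le\rho\ell$. Hence $(\bar x,\rho\ell)$ is feasible, and $\rho\ell\le2\rho z^*$. ∎

To remove the factor of 2, one has to search for the cost allocation. Our only algorithmic tool is the following standard result, which concerns exact oracles only. A *separation oracle* for a polytope $P\subseteq\mathbb R^n$ receives a rational query $x$. It either confirms that $x\in P$, or returns a vector $c$ with $c^\top y<c^\top x$ for all $y\in P$. It does not have to supply a right-hand side.

**Ellipsoid theorem** (Grötschel, Lovász and Schrijver [8, Theorem 6.4.1]). *There are an algorithm ELL and a polynomial $T$ with the following property. Let $P\subseteq\mathbb R^n$ be a nonempty polytope, not necessarily full-dimensional, defined by rational inequalities of encoding length at most $\varphi$ each. Given only $n$, $\varphi$ and a separation oracle for $P$ whose vectors lie in $\{0,\pm1\}^n$, ELL finds a point of $P$ within $T(n,\varphi)$ steps.*

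We let ELL finish by querying the point it has found. Thus, *if all the answers it receives are correct, ELL queries a point of $P$.*

The idea is to aim ELL at the least core itself, although we know neither $z^*$ nor how to separate over this polytope. We reject every query. Some rejection must then be incorrect, and an incorrect rejection can occur only at a good cost allocation.

**Main Theorem.** *Let $(N,v)$ be a supermodular cost cooperative game, and suppose we have a ρ-approximation algorithm for the $x$-MVC problem for all cost allocations $x$. Then we can find, in polynomial time, a cost allocation $x$ and a number $\ell$ with*

$$\ell\ \le\ z^*\ \le\ e(x)\ \le\ \rho\ell .$$

*In particular, $(x,\rho\ell)$ is feasible in (LC) and has value at most $\rho z^*$, so the least core value has a ρ-approximation algorithm.*

*Proof.* Let $P$ be the least core, a nonempty polytope. Since $z^*$ is a coordinate of a vertex of (LC), Cramer's rule bounds its encoding length by a fixed polynomial in the input size. So we can write down a polynomial bound $\varphi$ for $P$ without knowing $z^*$.

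Run ELL for at most $T(n,\varphi)$ steps, and answer each query $x$ as follows, where $\chi_S$ is the incidence vector of $S$.

- If $x(N)>v(N)$, answer $\chi_N$. If $x(N)<v(N)$, answer $-\chi_N$.
- If $x(N)=v(N)$, obtain a coalition $S_x$ from the approximation algorithm. Record $x$ and $\ell_x=x(S_x)-v(S_x)$, and answer $\chi_{S_x}$.

Return a recorded pair $(x,\ell_x)$ with the smallest $\ell_x$. This takes polynomial time, since $T(n,\varphi)$ bounds both the number and the length of the queries.

We claim that some recorded pair has $\ell_x\le z^*$. Suppose not. Answers of the first kind strictly separate the query from $P$. So do answers of the second kind, because

$$y(S_x)\ \le\ v(S_x)+z^*\ <\ v(S_x)+\ell_x\ =\ x(S_x)\qquad\forall y\in P .$$

All the answers are therefore correct, so ELL queries a point of $P$. But every query was strictly separated from $P$, a contradiction.

Hence the returned pair has $\ell_x\le z^*$. We have $z^*\le e(x)$ because $x$ is a cost allocation, and $e(x)\le\rho\ell_x$ by the approximation guarantee. ∎

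How does this compare with earlier proofs? The established treatment of approximate separation guesses a value $\gamma$, and runs the ellipsoid method to conclude either that $z^*>\gamma$ or that $z^*\le\rho\gamma$. It then bounds the range of $\gamma$ and performs a binary search. Stopping at precision $\delta$ gives the bound $\rho(z^*+\delta)$, so the exact factor ρ needs a further argument about denominators. Besides [1, 3], see Jansen [9], Jain, Mahdian and Salavatipour [10], and Hellerstein, Lidbetter and Pirutinsky [11] for reductions of this type. The proof above rests on the same ellipsoid method, but it has no guessed value and so needs none of these steps.

Several of its ingredients are familiar. Cutting at every query and keeping the best one is the classical way to minimize a convex function [12]. The view of a subgradient as a separation oracle for the set of minimizers is used, for example, by Jiang [13]. An ellipsoid run in which every query is rejected also appears in the work of Papadimitriou and Roughgarden [14]. Our vector $\chi_{S_x}$, however, need not be a subgradient of $e$, and may cut off the entire least core. The observation we add is that this can happen only when $\ell_x\le z^*$, and then the desired answer has already been recorded. We have not found this proof in the literature.

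Finally, consider *schedule planning games*. Agent $j$ owns a job with processing time $p_j\in\mathbb N$ and weight $w_j\in\mathbb N$. The cost $v(S)$ is the least total weighted completion time of a nonpreemptive schedule of $S$ on one machine.

**Theorem** ([1, 2, 3]). *In a schedule planning game, $\bar x$ lies in the least core, and*

$$z^*=\tfrac12\max_{S\ne\emptyset,N}\{v(N)-v(S)-v(N\setminus S)\}.$$

*For these games, a ρ-approximation algorithm for the $\bar x$-MVC problem yields one for the least core value.*

*Proof.* A schedule without idle time costs $\sum_jp_jw_j$, plus $p_iw_j$ for each pair with $i$ before $j$. Use Smith's order [15]: nonincreasing $w_j/p_j$, with jobs of length zero first. It makes every pair contribute the smaller of its two possible amounts. So the game is pairwise, with $a_j=p_jw_j$ and $c_{ij}=\min\{p_iw_j,p_jw_i\}$.

The two greedy vectors defining $\bar x$ have coordinates $a_i+\sum_{j<i}c_{ij}$ and $a_i+\sum_{j>i}c_{ij}$. Their average is the allocation in (3), which proves the first two claims. Since $e(\bar x)=z^*$, a ρ-approximate value $\ell$ for the $\bar x$-MVC problem gives a feasible solution $(\bar x,\rho\ell)$ with $\rho\ell\le\rho z^*$. ∎

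The last result follows by thinning out the states of a dynamic program, as in Sahni [16] and in the work of Badics and Boros on half-products [17].

**Theorem** ([1, 3]). *The least core value of schedule planning games has a fully polynomial time approximation scheme.²*

*Proof.* Number the jobs in Smith's order, so that $c_{ij}=p_iw_j$ for $i<j$. Let $W=\sum_{i<j}p_iw_j$, and let $S^*$ define a maximum cut, of value $C=2z^*$. A uniformly random cut has expected value $W/2$, so $W\le2C$. Put

$$\delta=\frac{\epsilon}{2n(1+\epsilon)},\qquad P_k=p_1+\dots+p_k,\qquad R_k=\{k+1,\dots,n\}.$$

For $A\subseteq\{1,\dots,k\}$, let $\operatorname{cut}_k(A)$ be its cut value among the first $k$ jobs.

Start with $\mathcal F_0=\{\emptyset\}$. To form $\mathcal F_k$, take the members of $\mathcal F_{k-1}$, each with and without job $k$. Group these sets $A$ by $\lfloor p(A)/(\delta P_k)\rfloor$, using a single group if $P_k=0$. From each group, keep one set that maximizes $\operatorname{cut}_k$. Then $|\mathcal F_k|\le1+1/\delta$, so the running time is polynomial in the input size and $1/\epsilon$.

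For $B\subseteq R_k$, we have

$$\operatorname{cut}(A\cup B)=\operatorname{cut}_k(A)+p(A)\big(w(R_k\setminus B)-w(B)\big)+(\text{terms independent of }A).$$

Replacing $A$ by the set kept from its group therefore loses at most $\delta P_k\,w(R_k)\le\delta W$. By induction, $\mathcal F_k$ contains a set $A$ with $\operatorname{cut}(A\cup(S^*\cap R_k))\ge C-k\delta W$. So the best $S\in\mathcal F_n$ has

$$\operatorname{cut}(S)\ \ge\ C-2n\delta C\ =\ C/(1+\epsilon).$$

Thus $\big(\bar x,\frac{1+\epsilon}{2}\operatorname{cut}(S)\big)$ is feasible in (LC) and has value at most $(1+\epsilon)z^*$. ∎

---

¹ In algorithmic statements, $v$ is rational and can be evaluated in polynomial time or by an oracle. The input size is at least $n$, and the encoding lengths of the values $v(S)$ are bounded by a known polynomial in it. A *ρ-approximation algorithm* is deterministic, runs in polynomial time, and returns a feasible solution within a factor $\rho\ge1$ of the optimum.

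² That is, a $(1+\epsilon)$-approximation algorithm for every $\epsilon>0$, with running time polynomial in the input size and $1/\epsilon$.
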